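# The exact cost of planning with an inaccurate logistic transition model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model-based reinforcement learning; Simulation lemma; Multinomial logistic regression; Wiener–Hopf factorization

## Abstract

An agent that plans with a learned or transferred model loses value when the model is wrong. For logistic transition models with parameter error $\eta$ and discount factor $\gamma$, Nguyen, Silander, Li and Leong bounded this loss by $4\gamma V_{\max}\sqrt{\eta}/(1-\gamma)$. We determine the worst-case loss exactly, for every $\gamma$ and $\eta$, through a fixed-point equation in one real variable. For nonnegative rewards it is at most $V_{\max}(1-\kappa^{-\kappa-1})$, where $\sqrt\kappa-1/\sqrt\kappa=\eta/\sqrt{2\log(1/\gamma)}$. This formula is tight to a factor $1-4\sqrt{1-\gamma}$, uniformly in $\eta$. We also solve the equation in closed form whenever the errors are dominated by a fixed pair of distributions, for nonnegative rewards and any upper limits on rewards and values. The tight simulation lemma of Lobel and Parr for transition errors is one special case.

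## 1. Introduction

A model-based agent chooses its actions by consulting a description of the world. That description is estimated from limited data, or carried over from another environment, so it is never exactly right. A basic question is how much of the achievable value survives a given amount of error.

### 1.1. Value loss with logistic transition models

Nguyen et al. [1] describe the dynamics by multinomial logistic regression on a state vector $x(s)$, with coefficients $W_e^{(a)}$ for each action $a$ and effect $e$. Let $M_1$ be the agent's model and $M_2$ the environment, with optimal policies $\pi_1$ and $\pi_2$. Put

$$
\mathrm{Loss}=\max_s\big(V^{M_2}_{\pi_2}(s)-V^{M_2}_{\pi_1}(s)\big),\qquad
\eta_W=\max_{a,e}\|W_e^{(a),M_1}-W_e^{(a),M_2}\|_1\,\sup_s\|x(s)\|_1 .
$$

If $V_{\max}$ bounds all values in both models, their Theorem 1 gives

$$
\mathrm{Loss}\le \frac{4\gamma V_{\max}\sqrt{\eta_W}}{1-\gamma}. \tag{1}
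$$

(The statement in [1] prints the difference in the opposite order. Its proof treats the one above.)

### 1.2. Sharper simulation lemmas

Existing tools improve (1) in two ways. The tight form of the simulation lemma [2] due to Lobel and Parr [3] gives a relative loss of order $\eta_W/(1-\gamma)$. Arguments based on total variance or on divergences between trajectories [4–6] lead to the order $\eta_W/\sqrt{1-\gamma}$.

Neither approach identifies the worst case for logistic models with nonnegative rewards. The first retains only the total variation distance between transitions. The second gives up constants and does not describe the loss once $\eta_W$ is comparable to $\sqrt{1-\gamma}$. We claim no novelty for these orders of magnitude. Our aim is the worst-case loss itself.

### 1.3. An exact framework

We study the *value envelope*: the least value that a policy can have in one model, given its value in the other. There are three results.

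- For any family of transition errors closed under post-processing, the envelope is the fixed point of an explicit contraction. Composing two envelopes gives the exact planning loss (Theorem 1).
- If one pair of distributions dominates the errors, the envelope has a closed form in terms of the extremes of a likelihood-ratio random walk (Theorem 2).
- For logistic models, we obtain the optimal replacement for (1). We give an exact elementary formula for signed rewards. For nonnegative rewards we give elementary formulas whose relative error vanishes as $\gamma\to1$, uniformly in the model error (Theorem 3).

Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 works through examples. We then review related work and discuss limitations. The proofs are in the appendices.

## 2. Background

Throughout, $M_1$ and $M_2$ are finite Markov decision processes (MDPs). They share states, actions, rewards $R(s,a)$ and a discount factor $\gamma\in(0,1)$, and have transition kernels $P_1$ and $P_2$. Policies are stationary and deterministic.

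We normalize so that **all values of all policies in both models lie in $[0,1]$**. Rewards lie in an interval $I\supseteq[0,1-\gamma]$. Three choices matter most.

- $I=[0,1]$. This is the setting of (1) with nonnegative rewards, in units of $V_{\max}$. The upper limit on rewards is automatic.
- $I=[0,1-\gamma]$. This is the setting of rewards in $[0,R_{\max}]$, in units of $R_{\max}/(1-\gamma)$.
- $I=\mathbb R$. Rewards have arbitrary signs. If all values lie in $[-V_{\max},V_{\max}]$, a shift of the rewards gives this setting in units of $2V_{\max}$.

In a logistic *situation calculus MDP* (CMDP) [1], action $a$ in state $s$ produces effect $e$ with probability proportional to $\exp\langle W_e^{(a)},x(s)\rangle$. The next state is a known function of $s$ and $e$. Two such models have *logit error at most $\eta$* if, for each $(s,a)$, the numbers

$$
\langle W_e^{(a),M_1}-W_e^{(a),M_2},\,x(s)\rangle
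$$

lie in an interval of length $2\eta$ as $e$ varies. The choice $\eta=\eta_W$ is always valid.

## 3. An exact framework for value loss

### 3.1. Error families

An *error family* $\mathcal F$ is a nonempty set of pairs $(p,q)$ of probability vectors, of any common finite length, that is closed under post-processing. That is, $(p,q)\in\mathcal F$ implies $(pK,qK)\in\mathcal F$ for every stochastic matrix $K$. Balls in total variation, Hellinger distance and Kullback–Leibler divergence are examples.

The family *generated* by $(p,q)$ consists of all pairs $(pK,qK)$. These are the pairs that $(p,q)$ dominates in Blackwell's sense [7].

We call $(M_1,M_2)$ *admissible* if its rewards lie in $I$, its values lie in $[0,1]$, and every pair of rows $(P_1(\cdot|s,a),P_2(\cdot|s,a))$ belongs to $\mathcal F$.

### 3.2. The value envelope

Let $\mathcal B$ be the set of functions $f$ on $[0,1]$ with $0\le f(u)\le u$. Define

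$$
(\mathcal Tf)(u)=\max\Big\{0,\ \inf\Big(r+\gamma\sum_i q_i f(u_i)\Big)\Big\}, \tag{2}
$$

where the infimum runs over $(p,q)\in\mathcal F$, $r\in I$ and $u_i\in[0,1]$ satisfying $r+\gamma\sum_i p_iu_i=u$.

The choice $r=(1-\gamma)u$, $u_i=u$ shows that $\mathcal T$ maps $\mathcal B$ into itself. The map is monotone and is a $\gamma$-contraction in the supremum norm. Let $\psi$ be its unique fixed point. Let $\bar\psi$ be the fixed point for the family of reversed pairs $(q,p)$.

**Theorem 1** *(Value envelope). For every admissible pair, policy $\pi$ and state $s$,*

$$
V^{M_2}_{\pi}(s)\ge\psi\big(V^{M_1}_{\pi}(s)\big),
\qquad
V^{M_2}_{\pi_1}(s)\ge\psi\big(\bar\psi(V^{M_2}_{\pi_2}(s))\big).
$$

*Neither $\psi$ in the first inequality nor $\psi\circ\bar\psi$ in the second can be increased at any point. Consequently, the supremum of the loss over admissible pairs and choices of $\pi_1$ is*

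$$
\sup_{0\le u\le1}\big(u-\psi(\bar\psi(u))\big).
$$

The proof is in Appendix A.

### 3.3. A closed form for dominated errors

Fix a pair $(p,q)$. Draw $i$ from $p$ and put $Z=q_i/p_i$. Let $\Lambda_n$ be the product of the first $n$ terms of a sequence of independent copies of $Z$, with $\Lambda_0=1$. Let $N$ be an independent time with $\Pr(N\ge n)=\gamma^n$, and put

$$
\underline\Lambda=\min_{0\le n\le N}\Lambda_n,\qquad \overline\Lambda=\max_{0\le n\le N}\Lambda_n .
$$

**Theorem 2** *(Closed form). Let $\mathcal F$ be generated by $(p,q)$, and let $I=[0,\bar r]$ with $\bar r\ge1-\gamma$. Let $U$ be independent of $\underline\Lambda$, with*

$$
\Pr(U\le y)=\min\Big\{1,\ \frac{\bar r}{1-\gamma}\Pr(\overline\Lambda\le y)\Big\}.
$$

*Then*

$$
\psi(u)=\int_0^\infty\big(u-\Pr(\underline\Lambda U\le y)\big)_+\,dy. \tag{3}
$$

*In particular, for $I=[0,1]$ the supremum of $V^{M_1}_\pi(s)-V^{M_2}_\pi(s)$ over admissible pairs equals*

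$$
1-\exp\Big(-\sum_{n\ge1}\frac{\gamma^n}{n}\,\mathrm{TV}(p^{\otimes n},q^{\otimes n})\Big), \tag{4}
$$

*where $\mathrm{TV}$ denotes total variation distance.*

When $\bar r=1-\gamma$, the product $\underline\Lambda U$ has the law of the final likelihood ratio $\Lambda_N$. When $\bar r=1$, it is the running minimum $\underline\Lambda$. Formula (3) covers every reward limit in between. The proof is in Appendix B.

## 4. Planning with multinomial logistic regression

Let $\mathcal F_\eta$ consist of the pairs satisfying $cp\le q\le c\,\mathrm e^{2\eta}p$ coordinatewise for some $c>0$. It is an error family and is unchanged by reversing pairs. It contains the rows of any two CMDPs with logit error at most $\eta$.

For $\eta>0$, put $\lambda=\log(1/\gamma)$ and $\tau=\tanh(\eta/2)$. Define $\kappa>1$ by

$$
\sqrt\kappa-\frac1{\sqrt\kappa}=\frac{\eta}{\sqrt{2\lambda}},
$$

and set

$$
B_1=1-\kappa^{-\kappa-1},\qquad B_2=1-\frac1\kappa\Big(\frac{\kappa+1}{2\kappa}\Big)^{\kappa-1}.
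$$

**Theorem 3** *(Difference in value function). Let $L$ be the supremum of the loss over pairs of logistic CMDPs with logit error at most $\eta$, rewards in $I$ and values in $[0,1]$. Then*

$$
L=\sup_{0\le u\le 1}\big(u-\psi(\psi(u))\big), \tag{5}
$$

*where $\psi$ is the envelope of $\mathcal F_\eta$. The supremum is unchanged if we require $\eta_W=\eta$. Moreover:*

*(a) If $I=[0,1]$, then*

$$
\big(1-4\sqrt{1-\gamma}\big)B_1\le L\le B_1\le\frac{\sqrt2\,\eta}{\sqrt{1-\gamma}},
$$

*and every state satisfies*

$$
V^{M_2}_{\pi_1}(s)\ge\kappa^{-\kappa-1}\,V^{M_2}_{\pi_2}(s)^{\kappa^2}. \tag{6}
$$

*(b) If $I=[0,1-\gamma]$, then*

$$
\big(1-4\sqrt{1-\gamma}\big)B_2\le L\le B_2\le\frac{\eta}{\sqrt{2(1-\gamma)}}.
$$

*(c) If $I=\mathbb R$, then*

$$
L=\min\Big\{1,\ \frac{2\gamma\tau}{1-\gamma+\gamma\tau}\Big\}.
$$

Equation (5) is the smallest bound that can be stated in terms of the quantities in (1). Since $\tau<\sqrt\eta$, it is strictly below (1) for all $\gamma$ and $\eta$, even with signed rewards.

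As $\gamma\to1$ and $\eta/\sqrt{1-\gamma}\to0$, we have $B_1\sim2(\kappa-1)$ and $B_2\sim\kappa-1$. The constants $\sqrt2$ and $1/\sqrt2$ in the linear bounds are therefore optimal. Inequality (6) gives a positive guarantee whenever the optimal value is positive, however large the error. The proof is in Appendix C.

## 5. Examples

### 5.1. Total variation errors

The pairs at total variation distance at most $\epsilon$ are generated by $p=(1-\epsilon,\epsilon,0)$ and $q=(1-\epsilon,0,\epsilon)$. Here $Z\in\{0,1\}$, so $U=1$, and (3) gives

$$
\psi(u)=\Big(u-\frac{\gamma\epsilon}{1-\gamma+\gamma\epsilon}\Big)_+ .
$$

For $I=[0,1-\gamma]$, this is the bound of [3] with known rewards.

### 5.2. Navigation in a corridor

Let $b=\mathrm e^\eta/(1+\mathrm e^\eta)$ and consider the *coin pair*

$$
p=(b,1-b),\qquad q=(1-b,b). \tag{7}
$$

It generates all pairs with $\mathrm e^{-\eta}p\le q\le \mathrm e^\eta p$ [8]. Let $\rho\in(0,1)$ solve $\rho=\gamma(b+(1-b)\rho^2)$, and put $\rho'=\rho\,\mathrm e^{-\eta}$. By the calculation in Appendix C.3, (4) equals $1-(1-\rho)/(1-\rho')$.

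A simple navigation task attains this value. The states are $0,1,2,\dots$, and only state $0$ pays a reward $r$. The agent steps left with probability $b$ in $M_1$ and $1-b$ in $M_2$, and steps right otherwise. A left step at $0$ leaves it in place.

Values decay as $\rho^k$ in $M_1$ and $(\rho')^k$ in $M_2$. At state $0$ they are

$$
\frac{r}{(1-\rho)(1-\gamma(1-b)\rho)}\qquad\text{and}\qquad\frac{r}{(1-\rho')(1-\gamma b\rho')}.
$$

Choose $r$ to make the first equal to $1$. Since $b\rho'=(1-b)\rho$, the second is then $(1-\rho)/(1-\rho')$. Long finite corridors approach these values.

### 5.3. Numerical comparison

**Table 1.** Rounded upper bounds on the normalized loss, with $\eta_W=\eta$. A bound of at least $1$ is vacuous. The last two columns require $I=[0,1-\gamma]$. The overlap and Pinsker bounds are described in Section 6.1.

| $\gamma$ | $\eta$ | Bound (1) | Overlap | $B_1$ | Pinsker | $B_2$ |
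|---|---|---|---|---|---|---|
| 0.95 | 0.01 | 7.6 | 0.174 | **0.061** | 0.044 | **0.031** |
| 0.999 | 0.002 | 179 | 0.9995 | **0.087** | 0.063 | **0.045** |
| 0.9999 | 0.01 | 4000 | 1.96 | **0.875** | 0.99995 | **0.625** |

In the last row, Theorem 3 shows that neither bold entry can be lowered by more than four percent.

## 6. Related work

### 6.1. Simulation lemmas

Lobel and Parr [3] obtain the tight evaluation error under total variation by tracking the overlap between state distributions. Their bound remains the reference in recent work on imperfect world models [9,10]. Applied twice at distance $\tau$, it gives the loss bound $2\gamma\tau/(1-\gamma+\gamma\tau)$.

The upper bound in Theorem 3(c) is essentially their argument. We show that logistic models attain it when rewards are signed. With nonnegative rewards it can be too large by a factor of order $(1-\gamma)^{-1/2}$.

Total variance and trajectory divergences are standard tools for reducing horizon dependence [4–6]. For example, each pair in $\mathcal F_\eta$ has Kullback–Leibler divergence at most $\eta^2/2$. When $I=[0,1-\gamma]$, the chain rule and Pinsker's inequality bound the loss by $\eta\sqrt{\gamma/(1-\gamma)}$. Theorem 3(b) replaces this with the asymptotically exact curve. Theorem 3(a) shows that the Pinsker bound is false under the weaker $V_{\max}$ normalization.

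Other results control relative transition errors with constants that grow with the number of states [11]. Regret analyses for logistic MDPs [12] concern exploration, which is a separate question.

### 6.2. Composition of statistical experiments

In differential privacy, $\mathcal F_\eta$ is the *bounded range* condition. Dong, Durfee and Rogers [13] give a recursion for its optimal adaptive composition. Their reduction to two outcomes underlies the splitting of effects in Appendix C.1. The moment bound in Appendix C.2 is due to Cesar and Rogers [14].

For $\bar r=1-\gamma$, the inequality supplied by Theorem 2 also follows from composition theorems for dominating pairs [8,15], applied at a geometric time. For larger $\bar r$, the bound on values constrains every intermediate state, and the extremes of the likelihood ratio enter.

Power-law comparisons of probabilities are familiar consequences of Rényi divergence bounds [16]. The one-step inequality $\mathrm{TV}\le\tau$ is also known [17].

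### 6.3. Extremal methods in probability

Theorem 1 follows the Bellman function method for sharp martingale inequalities [18]. Expressing a control problem through the maximum of a random walk goes back at least to Darling, Liggett and Taylor [19]. Theorem 2 combines these ideas with classical fluctuation identities [20,21]. We are not aware of an earlier use of those identities to obtain an exact simulation lemma.

## 7. Discussion

The bounds do not depend on the number of states or on how effects determine next states. This suits the transfer setting of [1], where one set of coefficients is reused in different environments. They also turn any convergence rate for the coefficients into the same rate for the loss, without the square root in (1).

The results have three limitations. First, for logistic models with nonnegative rewards, the exact answer is the fixed-point expression (5). We prove $B_1$ and $B_2$ tight only to the stated factor, which is informative for $\gamma>15/16$. Second, the extremal examples use growing numbers of states, features and effects, so small environments may allow better bounds. Third, we analyze the agent that optimizes $M_1$, as in [1]. We do not claim that no other planner can do better.

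## 8. Conclusions

The worst-case loss from planning with an inaccurate model is governed by a function of one variable. We characterized that function for general error families and computed it for errors dominated by a fixed pair. For logistic transition models, this gives the optimal form of the value difference theorem of [1], along with elementary bounds that are asymptotically exact at every error level.

## Appendix A. Proof of Theorem 1 (value envelope)

**The first inequality.** Fix $\pi$, and write $u=V^{M_1}_\pi$ and $v=V^{M_2}_\pi$. Let $\Delta=\max_s(\psi(u(s))-v(s))_+$. The Bellman equation for $u$ at $s$ supplies a feasible point in (2). Since $v\ge0$,

$$
\psi(u(s))\le\max\Big\{0,\ R(s,\pi(s))+\gamma\sum_{s'}P_2(s'|s,\pi(s))\,\psi(u(s'))\Big\}\le v(s)+\gamma\Delta .
$$

Hence $\Delta\le\gamma\Delta$, so $\Delta=0$.

**Sharpness.** A *witness* for $(u,v)$ is an admissible one-action pair with a distinguished root whose values are $u$ in $M_1$ and $v$ in $M_2$. Let $\phi(u)$ be the infimum of $v$ over such witnesses. An absorbing state with reward $(1-\gamma)u$ witnesses $(u,u)$, so $\phi\in\mathcal B$. We have just shown $\phi\ge\psi$.

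Take any feasible $(p,q,r,(u_i))$ for $u$ in (2). Choose witnesses for $(u_i,v_i)$ with $v_i\le\phi(u_i)+\epsilon$, and put $v=r+\gamma\sum_iq_iv_i$. To their disjoint union, add an absorbing state of value $u$ and a new root.

For $t\in[0,1]$, give the new root reward $(1-t)r+t(1-\gamma)u\in I$. It moves to the absorbing state with probability $t$. Otherwise it moves to the root of witness $i$, with $i$ drawn from $p$ in $M_1$ and from $q$ in $M_2$. These rows belong to $\mathcal F$, and the new root has values $u$ and $(1-t)v+tu$.

If $0\le v\le u$, take $t=0$. If $v>u$, take $t=1$. If $v<0$, choose $t$ to make the second value zero. In each case we obtain a witness showing $\phi(u)\le\max\{0,v\}$. Thus $\phi\le\mathcal T\phi$. Iterating $\mathcal T$ gives $\phi\le\psi$, so $\phi=\psi$.

**Monotonicity and continuity.** For $t\in[0,1]$, replace the rewards of a witness by $tR$ or by $tR+(1-t)(1-\gamma)$. This gives

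$$
\psi(tu)\le t\psi(u),\qquad \psi(tu+1-t)\le t\psi(u)+1-t .
$$

So $\psi$ is nondecreasing, and it is right-continuous on $[0,1)$.

**The second inequality.** The first inequality for both families, together with the optimality of $\pi_1$ in $M_1$, gives

$$
V^{M_2}_{\pi_1}\ge\psi(V^{M_1}_{\pi_1})\ge\psi(V^{M_1}_{\pi_2})\ge\psi(\bar\psi(V^{M_2}_{\pi_2})).
$$

For sharpness, fix $u$. If $\psi(\bar\psi(u))=u$, an absorbing state attains the bound. Otherwise, use sharpness for the reversed family to choose a witness for $(w,u)$ with $w$ arbitrarily close to $\bar\psi(u)$.

Choose $w'\in[w,1]$ arbitrarily close to $w$, with $w'>w$ if $\bar\psi(u)<1$. Then choose a witness for $(w',v)$ with $v$ arbitrarily close to $\psi(w')$. By right-continuity we can make $v\to\psi(\bar\psi(u))<u$.

To the union of the two witnesses, add a decision state. Its two actions copy the rewards and rows of the two roots. Make the two actions identical at all other states. This pair is admissible. At the decision state, the optimal $M_2$-value is $u$, while the action with values $(w',v)$ is optimal in $M_1$. That action is strictly optimal if $\bar\psi(u)<1$. □

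## Appendix B. Proof of Theorem 2 (closed form)

We use two classical facts about a real random walk stopped at an independent geometric time [20; 21, Ch. XVIII]. Applied to $\log\Lambda_n$, they read as follows.

*Wiener–Hopf factorization.* The variable $\Lambda_N$ has the law of the product of independent copies of $\underline\Lambda$ and $\overline\Lambda$.

*Spitzer's identity.*

$$
\mathbb E\,\underline\Lambda=\exp\Big(\sum_{n\ge1}\frac{\gamma^n}{n}\big(\mathbb E\min\{1,\Lambda_n\}-1\big)\Big). \tag{B.1}
$$

Both remain valid when $Z$ can vanish. Replace $Z$ by $\max\{Z,\epsilon\}$ and let $\epsilon\to0$, using almost sure convergence and bounded convergence.

**An identity between distribution functions.** For a finite signed measure $\xi$ on $[0,\infty)$, write $\xi[y]=\xi([0,y])$. Let $*$ denote multiplicative convolution. Let $\nu,\mu_-,\mu_+,\mu_U$ be the laws of $Z,\underline\Lambda,\overline\Lambda,U$. Put

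$$
\mu=\mu_-*\mu_U,\qquad \sigma=\bar r\,\delta_1+\gamma\,\nu*\mu .
$$

We claim that

$$
\mu[y]=\min\{1,\sigma[y]\}\qquad(y\ge0). \tag{B.2}
$$

Let $\omega=(\delta_1-\gamma\nu)*\mu_-$. Conditioning on the first step gives $\mu_-[y]=\gamma(\nu*\mu_-)[y]$ for $y<1$. Also $\mu_-[y]=1$ for $y\ge1$. Hence $\omega[y]=0$ for $y<1$, and $\omega[y]\ge0$ for all $y$.

The law of $\Lambda_N$ is $(1-\gamma)\sum_{n\ge0}\gamma^n\nu^{*n}$. The factorization therefore gives $\omega*\mu_+=(1-\gamma)\delta_1$.

Put $m=\bar r/(1-\gamma)$ and $\zeta=m\mu_+-\mu_U$. Then $\zeta[y]=(m\mu_+[y]-1)_+$, so $\zeta$ is a nonnegative measure on $[1,\infty)$. Moreover, $\sigma-\mu=\bar r\delta_1-\omega*\mu_U=\omega*\zeta$. Thus

$$
\sigma[y]-\mu[y]=\int\omega[y/z]\,\zeta(dz)\ge0 .
$$

If $\mu[y]<1$, then $\mu_U[y]<1$, because $\underline\Lambda U\le U$. In that case $\zeta[y]=0$, and the integral vanishes. This proves (B.2).

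**The fixed point.** For a nonnegative measure $\xi$ of mass at least $u$, define

$$
J_\xi(u)=\min\Big\{\int y\,\chi(dy):\ 0\le\chi\le\xi,\ \chi\text{ has mass }u\Big\}=\int_0^\infty(u-\xi[y])_+\,dy .
$$

The minimum is attained by taking the leftmost mass $u$. The function $f=J_\mu$ is the right side of (3). It is convex, with $f(0)=0$ and

$$
f(1)=\mathbb E\underline\Lambda\;\mathbb EU\le\mathbb E\underline\Lambda\;\mathbb E\overline\Lambda=\mathbb E\Lambda_N\le1 .
$$

So $f\in\mathcal B$. By (B.2), $f=J_\sigma$ on $[0,1]$. Now write

$$
\sigma=\bar r\delta_1+\sum_{i:\,p_i>0}\gamma p_i\,(\delta_{q_i/p_i}*\mu).
$$

The submeasures of $\sigma$ are exactly the sums of submeasures of these terms. Denote their masses by $r\in[0,\bar r]$ and $\gamma p_iu_i$, where $u_i\in[0,1]$. Their least possible first moments are $r$ and $\gamma q_if(u_i)$. Therefore

$$
f(u)=\min\Big\{r+\gamma\sum_iq_if(u_i):\ r+\gamma\sum_ip_iu_i=u\Big\},
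$$

where indices with $p_i=0$ are optimally assigned $u_i=0$.

Post-processing cannot lower this minimum. If values $u'_j$ are feasible for $(pK,qK)$, then $u_i=\sum_jK_{ij}u'_j$ are feasible for $(p,q)$, and they cost no more by Jensen's inequality. Thus $\mathcal Tf=f$, which proves (3).

Finally, let $\bar r=1$. Since $\Pr(\overline\Lambda=1)\ge1-\gamma$, we have $U=1$. The integrand in (3) then vanishes for $y\ge1$, so $\psi$ is 1-Lipschitz. The largest gap $u-\psi(u)$ is therefore $1-\psi(1)=1-\mathbb E\underline\Lambda$. Substituting $\mathbb E\min\{1,\Lambda_n\}=1-\mathrm{TV}(p^{\otimes n},q^{\otimes n})$ into (B.1) gives (4). □

## Appendix C. Proof of Theorem 3 (difference in value function)

### C.1. Realization by logistic CMDPs

Theorem 1 gives the upper bound in (5). For the converse, fix $u$ with $\psi(\psi(u))<u$. Then $\psi(u)<1$, so the examples in Appendix A have a strictly optimal $M_1$-action at the decision state.

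Take such an example and replace its rewards by $tR+(1-t)(1-\gamma)/2$, with $t<1$ close to $1$. Rewards stay in $I$, all values move into $(0,1)$, and the loss is multiplied by $t$.

For each $(s,a)$, write $P_2(s'|s,a)\propto P_1(s'|s,a)\exp(\xi_{s'})$ with $|\xi_{s'}|\le\eta$. Introduce effects $(s',j)$ for $j=\pm1$, each leading to $s'$. Since $\exp(\xi_{s'})$ is a convex combination of $\exp(\pm\eta)$, there are weights $w_{s,a}(s',j)\ge0$ with

$$
\sum_jw_{s,a}(s',j)=P_1(s'|s,a),\qquad \sum_jw_{s,a}(s',j)\exp(j\eta)=P_1(s'|s,a)\exp(\xi_{s'}).
$$

Let $x(s)=(\epsilon\mathbf 1_s,\,1-\epsilon)$, where $\mathbf 1_s$ is the indicator vector of $s$. In both models, set coordinate $s$ of $W_e^{(a)}$ to $\epsilon^{-1}\log(w_{s,a}(e)+\epsilon)$. For $e=(s',j)$, set the last coordinate to $0$ in $M_1$ and to $j\eta$ in $M_2$. Then $\|x(s)\|_1=1$ and $\eta_W=\eta$.

As $\epsilon\to0$, the kernels converge to $P_1$ and $P_2$. The values of the finitely many policies converge too. For small $\epsilon$, they lie in $[0,1]$ and the strict preference at the decision state persists. This proves (5), also under the restriction $\eta_W=\eta$.

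### C.2. Upper bounds in (a) and (b)

Put $\alpha=\kappa/(\kappa-1)$. The definition of $\kappa$ is equivalent to

$$
\eta^2\alpha(\alpha-1)=2\lambda. \tag{C.1}
$$

For $(p,q)\in\mathcal F_\eta$, let $z_i=p_i/q_i$ on the common support, and put $H(t)=\log\sum_iq_iz_i^t$. Then $H(0)=H(1)=0$. Also $H''\le\eta^2$, since $H''$ is the variance of a variable with range at most $2\eta$. Hence $H(t)-\eta^2t(t-1)/2$ is concave and vanishes at $0$ and $1$. It follows that

$$
H(t)\le\eta^2t(t-1)/2\qquad\text{for }t\notin(0,1). \tag{C.2}
$$

In particular, $\gamma\sum_iq_iz_i^t\le1$ for $t=\alpha$ and $t=1-\alpha$.

Define $G$ on $(0,\infty)$ as follows, and set $G(0)=0$.

| | $0<\ell\le1$ | $\ell\ge1$ |
|---|---|---|
| Case (a) | $\ell^\alpha/\alpha$ | $\ell-1+1/\alpha$ |
| Case (b) | $\ell^\alpha/(2\alpha-1)$ | $\ell-1+\ell^{1-\alpha}/(2\alpha-1)$ |

In case (a), convexity gives $G(\ell)\le\ell^\alpha/\alpha$ for all $\ell$. In case (b), $G$ is everywhere the minimum of its two expressions. Indeed, at $\ell=\mathrm e^{2t}$ the first minus the second equals

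$$
2\mathrm e^t\Big(\frac{\sinh((2\alpha-1)t)}{2\alpha-1}-\sinh t\Big),
$$

which has the sign of $t$.

Fix a policy in an admissible pair, with values $u$ in $M_1$ and $v$ in $M_2$. We claim that

$$
\ell u(s)-v(s)\le G(\ell)\qquad\text{for all }s\text{ and }\ell>0. \tag{C.3}
$$

Let $\Delta$ be the supremum of the left side minus the right side. It is finite because $G(\ell)\ge\ell-1$. At a state with reward $r$ and rows $(p,q)$, the Bellman equations give

$$
\begin{aligned}
\ell u(s)-v(s)&=(\ell-1)r+\gamma\sum_iq_i\big(\ell z_iu(i)-v(i)\big)\\
&\le(\ell-1)r+\gamma\sum_iq_iG(\ell z_i)+\gamma\Delta .
\end{aligned}
$$

For $\ell\le1$, use $r\ge0$, bound $G$ by its first expression, and apply (C.2) at $t=\alpha$. The result is at most $G(\ell)+\gamma\Delta$.

For $\ell>1$ in case (a), the bound $u\le1$ gives

$$
\ell u(s)-v(s)-G(\ell)\le u(s)-v(s)-G(1)\le\gamma\Delta .
$$

For $\ell>1$ in case (b), use $r\le1-\gamma$, bound $G$ by its second expression, and apply (C.2) at $t=1-\alpha$. Since $\sum_iq_iz_i=1$, the result is again at most $G(\ell)+\gamma\Delta$. Thus $\Delta\le\gamma\Delta$, which proves (C.3).

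*Case (a).* Taking $\ell=u(s)^{\kappa-1}$ gives $v(s)\ge u(s)^\kappa/\kappa$. By Theorem 1, $\psi(u)\ge u^\kappa/\kappa$, and (6) follows. The function $d(u)=u-u^\kappa/\kappa$ is nondecreasing on $[0,1]$. Hence

$$
u-\psi(\psi(u))\le d(u)+d(u^\kappa/\kappa)\le d(1)+d(1/\kappa)=B_1\le 2/\alpha .
$$

*Case (b).* Let $w=V^{M_1}_{\pi_1}(s)\ge V^{M_1}_{\pi_2}(s)$. Apply (C.3) to $\pi_1$ with rewards $R$, and to $\pi_2$ with rewards $1-\gamma-R$. We obtain

$$
V^{M_2}_{\pi_1}(s)\ge\ell w-G(\ell),\qquad 1-V^{M_2}_{\pi_2}(s)\ge\ell(1-w)-G(\ell).
$$

Adding these inequalities yields

$$
L\le\min_{0\le\ell\le1}\big(1-\ell+2G(\ell)\big)=B_2\le\frac{2}{2\alpha-1}.
$$

The minimum is attained at $\ell=((\kappa+1)/(2\kappa))^{\kappa-1}$.

Both linear bounds now follow from $\alpha-\tfrac12\ge\sqrt{\alpha(\alpha-1)}=\sqrt{2\lambda}/\eta$ and $\lambda\ge1-\gamma$.

### C.3. Lower bounds in (a) and (b)

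The coin pair (7) belongs to $\mathcal F_\eta$, so its envelope $\psi_{\mathrm{coin}}$ satisfies $\psi\le\psi_{\mathrm{coin}}$. For this pair, $\Lambda_n=\mathrm e^{-\eta X_n}$, where $X$ is a simple random walk that steps up with probability $b$.

By first-step analysis, $X$ reaches $+1$ by time $N$ with probability $\rho$, and reaches $-1$ with probability $\rho'$, as defined in Section 5.2. By memorylessness, $\max_{n\le N}X_n$ and $-\min_{n\le N}X_n$ are geometric with ratios $\rho$ and $\rho'$. Define $\beta>1$ by $\rho=\mathrm e^{-\eta(\beta-1)}$, so that $\rho'=\mathrm e^{-\eta\beta}$. The equation for $\rho$ says

$$
b/\rho+(1-b)\rho=1/\gamma. \tag{C.4}
$$

Equivalently, $H(\beta)=\lambda$ for the coin pair. Comparing (C.1) and (C.2) gives $\beta\ge\alpha$.

**The coin envelope.** Write $Y=\underline\Lambda U$. For integers $k\ge0$, we have $\Pr(Y=\mathrm e^{-\eta k})=c_0\rho^k$. In case (a), $c_0=1-\rho$. In case (b), $-\eta^{-1}\log Y$ is the difference of independent copies of the two geometric variables, so $c_0=(1-\rho)(1-\rho')/(1-\rho\rho')$.

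Let $D(\ell)=\mathbb E(\ell-Y)_+$. At $\ell=\mathrm e^{-\eta j}$, for integers $j\ge0$, summing the geometric series gives $D(\ell)=g\ell^\beta$, where

$$
g=\frac{\rho(1-\mathrm e^{-\eta})}{1-\mathrm e^{-\eta\beta}}\ge\frac\rho\beta\quad\text{in (a)},\qquad
g=\frac{\rho(1-\mathrm e^{-\eta})}{1-\mathrm e^{-\eta(2\beta-1)}}\ge\frac\rho{2\beta-1}\quad\text{in (b)}.
$$

Between consecutive such points, $D$ is linear. By convexity of $\ell^\beta$, it follows that $D(\ell)\ge g\ell^\beta$ on $[0,1]$.

If $u\le\Pr(Y\le1)$, formula (3) gives $\psi_{\mathrm{coin}}(u)=\max_{0\le\ell\le1}(\ell u-D(\ell))$. This condition holds for all $u$ in (a). It holds for $u=1/2$ in (b), because $\rho>\rho'$. Put

$$
c=\rho\,\frac{2\alpha-1}{2\beta-1}\le\rho\,\frac\alpha\beta .
$$

Substitute $\ell=t^{\alpha/\beta}$ and use $1-t^{\alpha/\beta}\ge(\alpha/\beta)(1-t)$. For the indicated values of $u$,

$$
u-\psi(u)\ge\min_{0\le\ell\le1}\big(u(1-\ell)+g\ell^\beta\big)\ge c\min_{0\le t\le1}\big(u(1-t)+G(t)\big). \tag{C.5}
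$$

*Case (a).* The last minimum equals $d(u)$. Apply (C.5) at $1$ and at $\psi(1)\ge1/\kappa$ to obtain

$$
L\ge1-\psi(\psi(1))\ge c\big(d(1)+d(1/\kappa)\big)=cB_1 .
$$

*Case (b).* Equation (C.5) gives $1-2\psi(1/2)\ge cB_2$. Take a witness for $(1/2,v)$, replace $R$ by $1-\gamma-R$, and exchange the two models. This produces a witness for $(1-v,1/2)$, so $\psi(1-v)\le1/2$. Hence $L\ge1-v-\psi(1/2)$. Letting $v\to\psi(1/2)$ gives $L\ge cB_2$.

**The factor $c$.** Put $h=1-\gamma$ and $z=\eta(\beta-1)$. Equation (C.4) reads

$$
\cosh z-1+\tau\sinh z=h/\gamma .
$$

Since $\rho\le\gamma$, we have $(1-\rho)^2=2\rho(\cosh z-1)\le2h$. Thus $\rho\ge1-\sqrt{2h}$.

The same equation gives $z^2/2+\tau z\le h/\gamma$. From $\mathrm e^\eta\ge1+\eta$ we get $\eta\le(2+\eta)\tau$. Therefore

$$
\eta^2\beta(\beta-1)=z(z+\eta)\le z^2+2\tau z+\eta\tau z\le(2+\eta)h/\gamma .
$$

On the other hand, let $\beta_0=\alpha/(1-\sqrt h)$. By (C.1) and $\lambda\ge h$, we have $\eta\alpha\ge\sqrt h$. Since also $(1-\sqrt h)^2\le\gamma$,

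$$
\eta^2\beta_0(\beta_0-1)=\frac{2\lambda+\eta^2\alpha\sqrt h}{(1-\sqrt h)^2}\ge(2+\eta)h/\gamma .
$$

Hence $\beta\le\beta_0$, and so $\beta-\alpha\le\sqrt h\,\beta\le\sqrt h\,(2\beta-1)$. This gives $(2\alpha-1)/(2\beta-1)\ge1-2\sqrt h$. Both factors of $c$ lie in $[0,1]$, so

$$
c\ge1-(2+\sqrt2)\sqrt h\ge1-4\sqrt{1-\gamma}.
$$

### C.4. Signed rewards

Under a pair in $\mathcal F_\eta$, the log-odds of any nontrivial event differ by at most $2\eta$. The logistic function increases by at most $\tau$ over an interval of that length. So the pair has total variation distance at most $\tau$.

Fix a policy with values $u$ and $v$, and put $\Delta=\max_s(u(s)-v(s))\le1$. A maximal coupling of the next states gives $\Delta\le\gamma((1-\tau)\Delta+\tau)$. Thus

$$
\Delta\le g_0:=\frac{\gamma\tau}{1-\gamma+\gamma\tau}.
$$

By Theorem 1, $\psi\ge f$, where $f(u)=(u-g_0)_+$.

Conversely, use the coin pair in (2) with $(u_1,u_2)=(1,g_0)$, and choose $r\in\mathbb R$ to meet the constraint. The objective for $f$ equals

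$$
u-\gamma\big(g_0+\tau(1-g_0)\big)=u-g_0 .
$$

Hence $\mathcal Tf\le f$, which implies $\psi\le f$. Therefore $\psi(\psi(u))=(u-2g_0)_+$, and (5) gives $L=\min\{1,2g_0\}$. □
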